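# THE GLIVENKO–CANTELLI PROBLEM WITHOUT UNIFORMITY

Claude

*Autonomous unpublished manuscript*

We characterize the sets of integrable functions for which the strong law of large numbers holds outside a single null set, no uniformity being required. The criterion is an infinite form of Talagrand's stability together with a growth condition, and it needs no joint measurability. For a Suslin class of subsets of a Polish space, the law fails exactly when the sample almost surely has a subsequence of positive lower density all of whose subsets are traces of the class. In particular, a Suslin class that shatters no infinite set obeys the law for every distribution. It fails the law for some distribution if and only if it shatters every discrete subset of some Cantor set. A Suslin class can obey the law without being a countable union of Glivenko–Cantelli classes. As an application, we describe the maps into a Banach space whose averages converge weakly almost surely.

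*AMS subject classifications.* Primary 60F15, 28A20; secondary 60B12, 03E15.

*Key words and phrases.* Strong law of large numbers, common null set, stable set, infinite shattering, weak topology.

## 1. Notation and main results

Throughout, $(\Omega,\Sigma,P)$ is a complete probability space, and $P^n$, $P^\infty$ are the completed products on $\Omega^n$ and $\Omega^\infty=\Omega^{\mathbb N}$. A star indicates an outer measure or an upper integral. Points of $\Omega^\infty$ are called *samples*, and $s|k=(s_1,\dots,s_k)$. If $P(A)>0$, then $P_A$ is $P$ conditioned on $A$. The density of a set of integers, upper or lower, is its asymptotic density.

The set of integrable functions is $\mathscr L^1$. Functions that agree almost everywhere are kept distinct, and sets are identified with their indicators. We write
$$E(f)=\int f\,dP,\qquad Q_n(s)(f)=\frac1n\sum_{i\le n}f(s_i).$$
A set $Z\subset\mathscr L^1$ is *order bounded* if one integrable function dominates every $|f|$, $f\in Z$, at every point.

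Recall that $Z$ is a Glivenko–Cantelli class if $\sup_{f\in Z}|Q_n(s)(f)-E(f)|\to0$ a.s. Talagrand [10] proved that an order bounded set has this property if and only if it is *stable*. Stability means that there are no $\alpha<\beta$ and no set $A$ of positive measure such that, for every $n$, the $2n$-tuples on which some $f\in Z$ is alternately $<\alpha$ and $>\beta$ have full outer measure in $A^{2n}$.

The Glivenko–Cantelli property says two things: the exceptional null set does not depend on $f$, and neither does the speed of convergence. We ask when the first holds. Say that $Z\subset\mathscr L^1$ *obeys the simultaneous law* if
$$\text{for almost every } s,\qquad Q_n(s)(f)\to E(f)\quad\text{for all } f\in Z .$$

The usual ways to prove this are to split $Z$ into countably many Glivenko–Cantelli classes, or to squeeze its members between countably many fixed functions. Examples are Varadarajan's theorem [13] on continuous functions, the bracketing arguments in [3], and Plachky's theorem [8] on families indexed by a separable space. These conditions are only sufficient. Nor can the criteria of [10] and [12], which look at traces on finite sets, settle the question. The finite subsets of $[0,1]$ and the countable subsets of $[0,1]$ have the same finite traces, yet for Lebesgue measure the first class obeys the law and the second does not. We therefore look at infinite samples.

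**DEFINITION 1.** Given $\alpha<\beta$, a function $f$ *$\varepsilon$-alternates* on $y\in\Omega^\infty$ if $f(y_i)<\alpha$ for odd $i$ and $f(y_i)>\beta$ for even $i$, apart from a set of indices of upper density at most $\varepsilon$. A triple $(A,\alpha,\beta)$ with $P(A)>0$ is a *witness* for a set $Z$ of functions if, for every $\varepsilon>0$,
$$P_A^{\infty*}(\{y;\ \text{some } f\in Z\ \varepsilon\text{-alternates on } y\})=1 .$$
We call $Z$ *$\infty$-stable* if it has no witness.

**THEOREM 2.** *A set $Z\subset\mathscr L^1$ obeys the simultaneous law if and only if it is $\infty$-stable and satisfies*

(G) *for almost every $s$, $\ \sup_n|f(s_n)|/n<\infty$ for all $f\in Z$.*

Condition (G) is automatic for order bounded sets. Under a standard measurability assumption, a witness forces much more than one alternating pattern.

**DEFINITION 3.** A set $Z$ of functions on a Polish space is *Suslin* if $Z=\{f_t;\ t\in T\}$, where $T$ is a standard Borel space and $(t,x)\mapsto f_t(x)$ is Borel. We say that $Z$ *$(\alpha,\beta)$-shatters* a family $(x_i)_{i\in J}$ if for every $I\subset J$, finite or infinite, some $f\in Z$ has $f(x_i)>\beta$ for $i\in I$ and $f(x_i)<\alpha$ for $i\in J\setminus I$. For a class of sets this means that the $x_i$ are distinct and that every subset of $\{x_i;\ i\in J\}$ is a trace. We then omit $\alpha,\beta$.

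**THEOREM 4.** *Let $P$ be a (completed) Borel probability on a Polish space, and let $Z$ be Suslin and order bounded. The following are equivalent:*

(a) *$Z$ does not obey the simultaneous law;*

(b) *for some $\alpha<\beta$, with positive outer probability, $Z$ $(\alpha,\beta)$-shatters a subsequence of the sample of positive upper density;*

(c) *there are $\alpha<\beta$ and $A$ with $P(A)>0$ such that, for almost every $s$ and every $\varepsilon>0$, $Z$ $(\alpha,\beta)$-shatters $(s_i)_{i\in J}$ for some $J\subset\{i;\ s_i\in A\}$ of lower density at least $P(A)-\varepsilon$.*

This gives at once an infinite counterpart of the Vapnik–Červonenkis theorem [12].

**COROLLARY 5.** *A Suslin class of subsets of a Polish space that shatters no infinite set obeys the simultaneous law for every Borel probability.*

Some measurability is needed. Under the continuum hypothesis, well-order $[0,1]$ in type $\omega_1$. The proper initial segments shatter no pair, but they are countable and each sample lies in one of them.

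The condition of Corollary 5 is not necessary, as the class of all subsets of $\mathbb Q$ shows. The exact condition is the following. A set is called *discrete* if each of its points is isolated in it; it need not be closed.

**THEOREM 6.** *Let $Z$ be a uniformly bounded Suslin set of functions on a Polish space. Then $Z$ fails the simultaneous law for some Borel probability if and only if there are $\alpha<\beta$ and a Cantor set $K$ such that $Z$ $(\alpha,\beta)$-shatters every discrete subset of $K$.*

To illustrate, take the closed subsets of $[0,1]$. They form a Suslin class that shatters exactly the discrete sets, so Theorem 6 says that they are in a sense the only obstruction. This class also shows that the statements cannot be improved. "Discrete" cannot be replaced by "countable" in Theorem 6. Nor can one take $\varepsilon=0$ in Theorem 4(c): a discrete subsequence containing $s_i\in A$ omits all other terms in a neighborhood of $s_i$, and almost surely a positive fraction of the terms in $A$ lie there.

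The closest result to Theorem 6 known to us is van Handel's [11]. A separable uniformly bounded class on a standard space is Glivenko–Cantelli for every probability if and only if it contains no Boolean $\sigma$-independent sequence. That obstruction is a countable set of functions, and so is harmless for the simultaneous law. Infinite trees govern nonuniform learning rates in [2], but there only finite branches have to be realized by the class.

One might expect every Suslin class that obeys the simultaneous law to split into countably many classes of small asymptotic discrepancy. Example 15 shows that this is false. A positive description does exist (Theorem 14). It uses countably many brackets that may depend on finitely many terms of the sample, and that need only hold at its late terms.

Our last result concerns a map $\phi$ from $\Omega$ to a real Banach space $X$, with no measurability assumed. Put $S_n(s)=\sum_{i\le n}\phi(s_i)$ and $Z_\phi=\{x^*\circ\phi;\ \|x^*\|\le1\}$. Following work of Hoffmann-Jørgensen [5], it is shown in [10, Theorem 8] that $S_n/n$ converges a.s. in norm if and only if $Z_\phi$ is stable and $\int^*\|\phi\|\,dP<\infty$. Condition (M) of [10] asks that the sets of $2n$-tuples in the definition of stability be measurable.

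**THEOREM 7.** *The sequence $S_n(s)/n$ converges weakly for almost every $s$ if and only if $Z_\phi$ is $\infty$-stable and $\int^*\|\phi\|\,dP<\infty$. The limit is then a.s. the vector $a\in X$ with $x^*(a)=E(x^*\circ\phi)$ for all $x^*$. If $Z_\phi$ satisfies (M), the convergence holds in norm. Without (M) it need not, even for a bounded map into a Hilbert space.*

Some comments on the methods are in order. Section 2 turns a witness into shattered sets, using descriptive set theory [6, 7]. Section 3 proves Theorem 2 independently of Section 2, and then combines the two. Both sections build a sequence term by term inside a set of positive measure while keeping its sections of positive measure. This device appears in the proof of [10, Theorem 20], and in the coding of information into random sequences [4]. Describing a set by a few of its own points is the idea of the container method [1]. Section 4 proves Theorem 7.

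## 2. Structure results for classes with a witness

In this section $\Omega$ is Polish, $Z=\{f_t;\ t\in T\}$ is Suslin, $(A,\alpha,\beta)$ is a witness, and $\nu=P_A$. We use the Jankov–von Neumann theorem [6, 18.1]: a Borel subset of a product of standard Borel spaces admits a universally measurable selection on its projection.

A *labelled sequence* is a finite sequence of elements of $\Omega\times\{0,1,*\}$. We write $p\subset q$ if $p$ is an initial segment of $q$.

**LEMMA 8.** *For each $\delta>0$ there is a Borel set of labelled sequences, called nodes, which contains the empty sequence and has the following properties.*

(i) *Given nodes $p_1\subset p_2\subset\cdots$, there is $f\in Z$ such that $f(x)<\alpha$ whenever $(x,0)$ is an entry of some $p_j$, and $f(x)>\beta$ whenever $(x,1)$ is.*

(ii) *Let $W_l(p)$ be the set of $x$ such that some node $q\supset p$ has the entry $(x,l)$, and let $W(p)=W_0(p)\cap W_1(p)$. Then $\nu(W(p))\ge1-4\delta$ for every node $p$.*

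PROOF. The set of $(y,t)$ such that $f_t$ $\delta$-alternates on $y$ is Borel. Its projection is analytic and has outer measure one. So there is a measurable map $y\mapsto t(y)$ such that $f_{t(y)}$ $\delta$-alternates on $y$ for almost every $y$. Let $\lambda_i(y)$ be $0$, $1$ or $*$ according as $f_{t(y)}(y_i)$ is $<\alpha$, $>\beta$ or neither. By Lusin's theorem there is a compact $C\subset\Omega^\infty$ with $\nu^\infty(C)>0$ on which the alternation holds and all the $\lambda_i$ are continuous.

For $p=((x_1,l_1),\dots,(x_k,l_k))$ put
$$C(p)=\{y\in C;\ y_i=x_i,\ \lambda_i(y)=l_i\text{ for } i\le k\},$$
$$\mu(p)=\nu^\infty(\{z;\ (x_1,\dots,x_k,z)\in C(p)\}).$$
Call $p$ a node if $\mu$ is positive on all its initial segments, including $p$. This is a Borel condition. If $p_1\subset p_2\subset\cdots$ are nodes, the nonempty compact sets $C(p_j)$ have a common point $y$, and $f_{t(y)}$ satisfies (i).

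Fix a node $p$ as above. The sets $W_l(p)$ are analytic, hence measurable. By Fubini's theorem, for almost every $z$ such that $y=(x_1,\dots,x_k,z)\in C(p)$, all the sequences $((y_i,\lambda_i(y)))_{i\le n}$ are nodes. In that case $y_i\in W_l(p)$ whenever $\lambda_i(y)=l$. Choose such a $z$ for which, in addition, the frequencies of $W_0(p)$ and $W_1(p)$ along the odd and along the even terms of $y$ tend to their measures. The alternation gives $\nu(W_l(p))\ge1-2\delta$ for $l=0,1$. □

The set $\{(p,x);\ x\in W(p)\}$ is analytic, and $W(q)\subset W(p)$ when $p\subset q$. Thus prescribing the behavior of $f$ at one point may cost us the freedom to prescribe it at others. The next lemma makes this cost as small as we wish.

Let $a$ denote a finite or infinite sequence of pairs $(l_k,m_k)\in\{0,1\}\times\mathbb N$. Write $a^\frown(l,m)$ for a finite $a$ followed by $(l,m)$.

**LEMMA 9.** *Let $\delta>0$. To each $a$ of finite length $k$ one can attach sets $B_a(y)\subset\Omega$, depending only on $y|k$, with $\{(y,x);\ x\in B_a(y)\}$ universally measurable, so that*

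(1) $\nu(B_\varnothing)\ge1-4\delta$;

(2) $\int\nu\big(B_a(y)\setminus B_{a^\frown(l,m)}(y)\big)\,d\nu^\infty(y)\le2^{-m}$;

(3) *for every infinite $a$ and every $y\in\Omega^\infty$ there is $f\in Z$ such that, whenever $y_k\in B_{a|(k-1)}(y)$, we have $f(y_k)<\alpha$ if $l_k=0$ and $f(y_k)>\beta$ if $l_k=1$.*

PROOF. A *random node of order $k$* is a universally measurable map $p$ from $\Omega^k$ to the nodes, regarded as a function of $y|k$. Inclusions between random nodes are to hold everywhere. Put $w(p)=\int\nu(W(p(y)))\,d\nu^\infty(y)$.

Given $p$ of order $k$ and $\eta>0$, choose $p'\supset p$ of order $k$ with $w(p')$ within $\eta$ of the infimum of $w$ over all such extensions. Let $r\supset p'$ have order $k+1$. Each way of fixing the last variable of $r$ gives an extension of $p$ of order $k$, so $w(r)\ge w(p')-\eta$. Hence
$$\int\nu\big(W(p'(y))\setminus W(r(y))\big)\,d\nu^\infty(y)\le\eta\quad\text{for all such } r.$$
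We then call $p'$ *$\eta$-settled*.

For $a$ of length $k$ we construct random nodes $p_a^0\subset p_a^1\subset\cdots$ of order $k$, with $p_a^m$ $2^{-m}$-settled for $m\ge1$, and we set
$$B_a(y)=\bigcap_mW(p_a^m(y)).$$
Only $p_a^0$ has to be specified. Let $p^0_\varnothing$ be empty, and let $a'=a^\frown(l,m)$. Where $y_{k+1}\in W(p_a^m(y))$, use the selection theorem to choose a node $p_{a'}^0(y)\supset p_a^m(y)$ having the entry $(y_{k+1},l)$. Elsewhere put $p^0_{a'}(y)=p_a^m(y)$.

Lemma 8(ii) gives (1). The set $B_a\setminus B_{a'}$ lies in the increasing union over $j$ of the sets $W(p_a^m)\setminus W(p_{a'}^j)$, which gives (2). For (3), apply Lemma 8(i) to the increasing sequence $(p^0_{a|k}(y))_k$. □

**PROPOSITION 10.** *For $\nu^\infty$-almost every $y$ and every $\varepsilon>0$, $Z$ $(\alpha,\beta)$-shatters $(y_i)_{i\in J}$ for some $J$ of lower density at least $1-\varepsilon$.*

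PROOF. Fix $\delta>0$ and $r\in\mathbb N$, and use only those $a$ with $m_k=2k+r$ for all $k$. There are $2^k$ of them of length $k$. Let $V_k(y)$ be the intersection of the corresponding sets $B_a(y)$, and put
$$L_r(y)=\sum_{k\ge1}\ \sum_{a\text{ of length }k}\nu\big(B_{a|(k-1)}(y)\setminus B_a(y)\big).$$
By (2), $\int L_r\,d\nu^\infty\le2^{-r}$. By (1), $\nu(V_k(y))\ge1-4\delta-L_r(y)$ for every $k$.

Let $J=\{k;\ y_k\in V_{k-1}(y)\}$. By (3), $(y_i)_{i\in J}$ is shattered. The variables $1_{\{k\in J\}}-\nu(V_{k-1}(y))$ are bounded martingale differences, so their averages tend to zero a.s. Hence $J$ has lower density at least $1-4\delta-L_r(y)$ a.s. Finally, $L_r\to0$ a.s. as $r\to\infty$, and we let $\delta$ tend to zero along a sequence. □

We now need two theorems of Mycielski. Let $\nu$ be a nonatomic Borel probability on a Polish space, and let $G_j\subset\Omega^{k_j}$ be countably many sets of full measure. Then every set of positive measure contains a Cantor set all of whose $k_j$-tuples of distinct points lie in $G_j$, for every $j$ [7]. Likewise, given countably many comeager subsets of finite powers of a Cantor set, there is a Cantor subset with the same property [6, 19.1].

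**PROPOSITION 11.** *There is a Cantor set $K$ all of whose discrete subsets are $(\alpha,\beta)$-shattered by $Z$.*

PROOF. The terms of a shattered sequence are distinct, so Proposition 10 shows that $\nu$ has no atom. Apply Lemma 9 with $\delta=1/8$. For $a$ of length $k$, let $N_a(y_1,\dots,y_{k+1},x)$ be the least $m_0$ such that
$$x\notin B_a(y)\setminus B_{a^\frown(l,m)}(y)\quad\text{for } l=0,1\text{ and all } m\ge m_0 .$$
By (2) and the Borel–Cantelli lemma, $N_a$ is finite and Borel on a Borel subset of $\Omega^{k+2}$ of full measure.

The first theorem of Mycielski gives a Cantor set $K_1\subset B_\varnothing$ such that every $N_a$ is finite and Borel on the tuples of distinct points of $K_1$. A Borel function is continuous on a comeager set. So the second theorem gives a Cantor set $K\subset K_1$ such that every $N_a$ is finite and continuous on the tuples of distinct points of $K$.

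Let $D\subset K$ be discrete. Enlarging it if it is finite, we may list it without repetition as $y_1,y_2,\dots$. Let labels $l_1,l_2,\dots$ be given. The closure $F_k$ of $\{y_j;\ j>k\}$ is compact, and by discreteness it contains none of $y_1,\dots,y_k$.

We choose $m_1,m_2,\dots$ so that $F_k\subset B_{a|k}(y)$ for all $k$. For $k=0$ this holds because $K\subset B_\varnothing$. Suppose it holds for $k$. The function $N_{a|k}(y_1,\dots,y_{k+1},\cdot)$ is continuous on $F_{k+1}$, hence bounded, and we take $m_{k+1}$ larger than its bound. Since $F_{k+1}\subset F_k\subset B_{a|k}(y)$, we get $F_{k+1}\subset B_{a|(k+1)}(y)$.

In particular $y_k\in F_{k-1}\subset B_{a|(k-1)}(y)$ for every $k$. By (3), some $f\in Z$ realizes all the labels. □

## 3. Laws of large numbers

We return to an arbitrary complete probability space and an arbitrary $Z\subset\mathscr L^1$. Measurability on a power of $\Omega$ now refers to the product $\sigma$-algebra.

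Call $C\subset\Omega^\infty$ *regular* if it is a countable intersection of measurable sets each depending on finitely many coordinates. Every set of positive inner $P_A^\infty$-measure contains a regular set $C\subset A^\infty$ of positive measure. The *section function* of such a set is defined on finite sequences by
$$\mu(y)=P_A^\infty(\{z;\ (y,z)\in C\}).$$
It satisfies $0\le\mu\le1$ and $\mu(y)=\int\mu(y,x)\,dP_A(x)$. Moreover,

(4) if $y\in\Omega^\infty$ and $\mu(y|k)>0$ for infinitely many $k$, then $y\in C$.

A countable family $\mathscr F$ of real measurable functions on the spaces $\Omega^k$, $k\ge0$, is called *full* if it contains the rational constants and is closed under the following operations:

- sums, products, maxima and $h\mapsto1_{\{h>0\}}$;
- permuting variables, identifying variables and adding dummy variables;
- integrating a bounded function in one variable with respect to $P$.

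Every countable family lies in a full one. Given $\mathscr F$ and a sample $s$, a function is *definable* if it is obtained from a member of $\mathscr F$ by substituting terms of $s$ for some of the variables. A set is definable if its indicator is. There are countably many definable functions.

We call $s$ *generic* if $Q_n(s)(h)\to E(h)$ for every definable integrable $h$ on $\Omega$, and if every definable null subset of $\Omega$ contains $s_i$ for only finitely many $i$. Almost every sample is generic, as one sees by conditioning on the finitely many terms that are substituted. If $s$ is generic, each *tail* $S=\{s_i;\ i\ge i_0\}$ meets every definable set of positive measure. By Fubini's theorem and induction, $S^N$ meets every definable subset of $\Omega^N$ of positive measure.

The following lemma is the main step. It rearranges terms of the sample into a point of a prescribed set, while taking most of them from prescribed targets.

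**LEMMA 12.** *Let $s$ be generic and let $S$ be a tail of $s$. Let $C\subset A^\infty$ be regular with $P_A^\infty(C)>0$, and assume that $A$ and the section function $\mu$ (on each $\Omega^k$) are definable. Let $q\in\mathbb N$ and $\delta=2^{-q-1}$. Let $R_1,R_2,\dots$ be subsets of $S$, each of which meets every definable $G\subset A$ with $P_A(G)>\delta$. Then there is $y\in C\cap S^{\mathbb N}$ such that, for all $n$,*
$$\operatorname{card}\{i\le n;\ y_i\notin R_i\}\le\frac{n+\log_2(1/\mu(\varnothing))}{q}.$$

PROOF. Suppose that $y\in S^k$ has been chosen with $\mu(y)>0$. Consider the definable set $G=\{x\in A;\ \mu(y,x)>\mu(y)/2\}$. If $P_A(G)>\delta$, choose $y_{k+1}\in G\cap R_{k+1}$. Otherwise
$$\mu(y)\le\mu(y)/2+\delta\operatorname*{ess\,sup}_{x\in A}\mu(y,x),$$
so the essential supremum is at least $2^q\mu(y)$. The definable set $\{x\in A;\ \mu(y,x)>2^{q-1}\mu(y)\}$ then has positive measure, and we choose $y_{k+1}$ in its intersection with $S$.

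If the second case occurs $e$ times in the first $n$ steps, then
$$1\ge\mu(y|n)\ge2^{qe-n}\mu(\varnothing).$$
This is the stated bound, and $y\in C$ by (4). □

**LEMMA 13.** *Assume* (G). *There is a countable family $\mathscr F_0$ with the following property. If $\mathscr F\supset\mathscr F_0$ is full, $s$ is generic and $f\in Z$, then $|f|\le u$ on a tail of $s$ for some definable integrable $u\ge0$.*

PROOF. Take a regular set $C$ with $P^\infty(C)>0$ all of whose points satisfy the conclusion of (G). Let $\mu$ be its section function. For $y\in\Omega^k$ and $n>k$ put
$$U_n(y)=\{x;\ P^{n-k-1}(\{z;\ \mu(y,z,x)>0\})>0\}.$$
Let $v(y,x)$ be the least $n>k$ with $x\in U_n(y)$, or $0$ if there is none. The family $\mathscr F_0$ consists of the functions $\mu$ and $v$.

Suppose that $\mu(y)>0$. By Fubini's theorem, almost every continuation of $y$ that lies in $C$ has its $n$th term in $U_n(y)$ for all $n>k$. Hence $\prod_{n>k}P(U_n(y))\ge\mu(y)$, and so $\sum_nP(\Omega\setminus U_n(y))<\infty$. It follows that $v(y,\cdot)$ is integrable and a.e. positive.

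We claim that $u=Lv(y,\cdot)$ works for some integer $L$ and some finite sequence $y$ of terms of $s$ with $\mu(y)>0$. Suppose not, and let $y$ and $L$ be given. Then $|f(s_i)|>Lv(y,s_i)$ for infinitely many $i$. By genericity, $n=v(y,s_i)$ is positive for one of these. The definable set $\{z\in\Omega^{n-k-1};\ \mu(y,z,s_i)>0\}$ has positive measure, so it contains a tuple $z$ of terms of $s$. Thus $y'=(y,z,s_i)$ has $\mu(y')>0$ and $|f(y'_n)|>Ln$.

Repeating this for $L=1,2,\dots$ and using (4), we get a point $y\in C$ with $\sup_n|f(y_n)|/n=\infty$, a contradiction. □

The next result contains Theorem 2.

**THEOREM 14.** *For $Z\subset\mathscr L^1$ the following are equivalent.*

(I) *$Z$ obeys the simultaneous law.*

(II) *For almost every $s$, $Q_n(s)(f)$ has a finite limit for every $f\in Z$.*

(III) *$Z$ is $\infty$-stable and satisfies* (G).

(IV) *There are measurable functions $h_j$ on $\Omega^{k_j+1}$, $j\in\mathbb N$, such that the following holds for almost every $s$. Put $h_j^s=h_j(s_1,\dots,s_{k_j},\cdot)$. For each $f\in Z$ and $\eta>0$ there are integrable $g,h$ among the $h_j^s$ with $E|h-g|\le\eta$ and*
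$$g(s_i)\le f(s_i)\le h(s_i)\quad\text{for all large } i.$$

PROOF. Clearly (I) implies (II), and (II) implies (G).

*Step 1. Envelopes.* Assume (G). Let $\mathscr F\supset\mathscr F_0$ be full, let $s$ be generic, and let $f\in Z$. Take $u$ from Lemma 13, and a tail $S$ on which $|f|\le u$. Call a definable $h$ a *majorant* if $f(s_i)\le h(s_i)$ for all large $i$, and let $\overline f$ be the pointwise infimum of the majorants. Define minorants and $\underline f$ symmetrically.

A definable set that contains $s_i$ for only finitely many $i$ is null. Hence $-u\le\underline f\le\overline f\le u$ a.e. The majorants are closed under minima and under truncation at $\pm u$. So $\overline f$ is a.e. the decreasing limit of majorants $h$ with $|h|\le u$, and similarly for $\underline f$. We shall use the following fact and its mirror image:

(5) if $G$ and $w$ are definable and $f\le w$ on $G\cap S$, then $\overline f\le w$ on $G$.

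Indeed, $w1_G+u1_{\Omega\setminus G}$ is a majorant.

To prove (IV), it is enough to find $\mathscr F$ such that $\underline f=\overline f$ a.e. for every generic $s$ and every $f\in Z$.

*Step 2.* (II) *implies* (IV). Take a regular set $C$ of positive measure all of whose points satisfy the conclusion of (II). Let $\mathscr F$ contain $\mathscr F_0$ and the section function $\mu$ of $C$. Fix a generic $s$, a function $f\in Z$ and a rational $\eta>0$.

We claim that if $y$ is a finite sequence in $S$ with $\mu(y)>0$, then for all large $N$ there is $z\in S^N$ with
$$\mu(y,z)>0,\qquad \frac1N\sum_{i\le N}f(z_i)\ge E(\overline f)-5\eta .$$

Choose integers $M$ and $q$ with $E(u-M)^+<\eta$ and $4M/q\le\eta$. Choose a majorant $h$ with $|h|\le u$ and $P(h-\eta\ge\overline f)\le2^{-q-1}$. By (5), the set $R=S\cap\{f>h-\eta\}$ meets every definable set of measure greater than $2^{-q-1}$. Take a rational $c$ with $E(h)-\eta<c<E(h)$, and consider the definable set
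$$D=\Big\{z\in\Omega^N;\ \mu(y,z)>0,\ \sum_ih(z_i)>cN,\ \sum_i(u(z_i)-M)^+<\eta N\Big\}.$$
The first condition has probability at least $\mu(y)$. So $P^N(D)\ge\mu(y)/2$ for large $N$, by the weak law of large numbers.

Apply Lemma 12 to $D\times\Omega^\infty$, with $A=\Omega$ and all $R_i=R$. For large $N$ it gives $z\in D\cap S^N$ with at most $2N/q$ terms outside $R$. At those terms $f\ge h-2u\ge h-2M-2(u-M)^+$. Therefore
$$\frac1N\sum_{i\le N}f(z_i)\ge c-\eta-\frac{4M}q-2\eta\ge E(\overline f)-5\eta,$$
which proves the claim.

Symmetrically, there are long blocks $z$ with $\mu(y,z)>0$ on which the average of $f$ is at most $E(\underline f)+5\eta$. Append blocks of the two kinds in turn, with rapidly increasing lengths. By (4) we obtain $y\in C$ with
$$\limsup_nQ_n(y)(f)\ge E(\overline f)-5\eta,\qquad\liminf_nQ_n(y)(f)\le E(\underline f)+5\eta .$$
Since $Q_n(y)(f)$ converges and $\eta$ is arbitrary, $\underline f=\overline f$ a.e.

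*Step 3.* (III) *implies* (IV). Let $\tau=(A,\alpha,\beta)$, with $P(A)>0$ and $\alpha<\beta$ rational. As $\tau$ is not a witness, there are $q_\tau\in\mathbb N$ and a regular set $C_\tau\subset A^\infty$ with $P_A^\infty(C_\tau)>0$ such that no $f\in Z$ $(1/q_\tau)$-alternates on any point of $C_\tau$. Let $\mu_\tau$ be its section function and let $\delta_\tau=2^{-q_\tau-1}$. Say that $\tau$ *serves* $B\in\Sigma$ if
$$\delta_\tau P(A)-P(A\setminus B)>0 .$$

We first reduce to countably many triples. For fixed $\alpha,\beta$, let $r(B)$ be the supremum of the left side over all $A$. Then $r(B)>0$ exactly when $P(B)>0$, and $|r(B)-r(B')|\le P(B\triangle B')$. When $P(B)>0$, choose a triple $\tau(B,\alpha,\beta)$ for which the left side exceeds $r(B)/2$. If $P(B\triangle B')\le r(B)/3$, then $r(B')\ge2r(B)/3$, so $\tau(B',\alpha,\beta)$ serves $B$.

Now construct increasing sequences of full families $\mathscr F_j\supset\mathscr F_0$ and countable algebras $\mathscr A_j\subset\Sigma$ as follows. The members of $\mathscr F_j$ are to be measurable for the powers of $\sigma(\mathscr A_j)$. The family $\mathscr F_{j+1}$ is to contain $1_A$ and $\mu_\tau$ for every $\tau=\tau(B',\alpha,\beta)$ with $B'\in\mathscr A_j$ and $P(B')>0$. Put $\mathscr F=\bigcup\mathscr F_j$ and $\Sigma_0=\sigma(\bigcup\mathscr A_j)$. The algebra $\bigcup\mathscr A_j$ is dense in $\Sigma_0$. So, for all rational $\alpha<\beta$, each nonnull $B\in\Sigma_0$ is served by a triple $(A,\alpha,\beta)$ whose set $A$ and section function are definable.

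Let $s$ be generic and $f\in Z$, and suppose that $P(\underline f<\overline f)>0$. For some rational $\alpha<\beta$, the set $B=\{\underline f<\alpha,\ \overline f>\beta\}$ has positive measure. It belongs to $\Sigma_0$, so it is served by a triple $\tau=(A,\alpha,\beta)$ as above.

Every definable $G\subset A$ with $P_A(G)>\delta_\tau$ meets $B$. By (5) and its mirror image, $G$ then meets both $S\cap\{f<\alpha\}$ and $S\cap\{f>\beta\}$. Use these two sets as $R_i$ for odd and even $i$, respectively. Lemma 12 gives a point of $C_\tau$ on which $f$ $(1/q_\tau)$-alternates, a contradiction.

*Step 4.* (IV) *implies* (I). Let $H$ be the set of samples $\sigma$ that satisfy (IV) and for which the averages of each integrable $h_j^\sigma$, along the odd terms and along the even terms of $\sigma$, tend to its integral. This set has full measure. By Fubini's theorem, almost every $s$ has the property that $(s_1,s_1',s_2,s_2',\dots)\in H$ for almost every $s'$.

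Fix such an $s$, and let $f\in Z$. We can choose $s'$ so that also $Q_n(s')(f)\to E(f)$. Let $g,h$ be given by (IV) for the interleaved sample. Then $E(f)$ and all cluster points of $Q_n(s)(f)$ lie in $[E(g),E(h)]$, an interval of length at most $\eta$. Thus $Q_n(s)(f)\to E(f)$.

*Step 5.* (IV) *implies* (III). Condition (G) follows from Step 4. Fix $(A,\alpha,\beta)$. Generate a sample $s$ from three independent sources: a $P_A$-sample $y$, a $P_{\Omega\setminus A}$-sample (if $P(A)<1$), and coin tosses that decide from which of the two the next term is taken.

Almost surely, $s$ satisfies (IV), and the frequencies of all the sets $\{h_j^s<\alpha\}$ and $\{h_j^s>\beta\}$ along the odd and along the even terms of $y$ tend to their $P_A$-measures. By Fubini's theorem, almost every $y$ is a subsequence of an $s$ with these properties.

Suppose that $f\in Z$ $(1/8)$-alternates on such a $y$, and let $g,h$ be as in (IV). Then $P_A(g<\alpha)\ge3/4$ and $P_A(h>\beta)\ge3/4$, so
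$$\eta\ge E|h-g|\ge(\beta-\alpha)P(A)/2 .$$
This is false for small $\eta$. Hence $(A,\alpha,\beta)$ is not a witness. □

PROOF OF THEOREM 4. Assume (a). Since (G) holds, Theorem 14 provides a witness $(A,\alpha,\beta)$. The terms of $s$ that lie in $A$ form a $P_A$-sample, and their indices have density $P(A)$. So (c) follows from Proposition 10. Clearly (c) implies (b).

To prove that (b) implies (a), assume that the simultaneous law holds, and fix $\alpha<\beta$. Almost every $s$ satisfies (IV) and visits each set $\{|h_j^s-h_{j'}^s|>\beta-\alpha\}$ with frequency equal to its measure. Fix such an $s$, and a set $J$ of upper density $\rho>0$.

Call a pair $g,h$ of integrable functions among the $h_j^s$ *narrow* if $E|h-g|<\rho(\beta-\alpha)$. For a narrow pair, Markov's inequality shows that $|h(s_i)-g(s_i)|\le\beta-\alpha$ for infinitely many $i\in J$. At each of these indices, at most one of the requirements $f(s_i)<\alpha$ and $f(s_i)>\beta$ is compatible with $g(s_i)\le f(s_i)\le h(s_i)$.

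Choose one requirement for each $i\in J$ by tossing a fair coin. With probability one, the result conflicts infinitely often with each of the countably many narrow pairs. By (IV), no $f\in Z$ meets all these requirements. So $(s_i)_{i\in J}$ is not $(\alpha,\beta)$-shattered, and (b) fails. □

PROOF OF THEOREM 6. If the law fails for some $P$, Theorem 14 gives a witness and Proposition 11 gives $K$.

Conversely, let $K$ be given, and let $P$ be a nonatomic probability on $K$. By compactness there are $r_i>0$ such that every ball of radius $r_i$ centered in $K$ has measure at most $2^{-i-1}$. Put
$$J=\{n;\ d(s_n,s_i)\ge r_i\text{ for all } i<n\}.$$
Given $s|(n-1)$, the probability that $n\in J$ is at least $1/2$. So $J$ has lower density at least $1/2$ a.s. The points $s_n$, $n\in J$, are distinct and form a discrete subset of $K$. They are therefore shattered, and Theorem 4(b) holds. □

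By [10, Theorem 19], for an order bounded class the measurable cover of the discrepancy $\sup_f|Q_n(s)(f)-E(f)|$ converges a.s. to a constant, the *asymptotic discrepancy*. This constant is zero exactly for Glivenko–Cantelli classes [10, Theorem 22].

**EXAMPLE 15.** *There is a Suslin class of sets that obeys the simultaneous law but is not a countable union of classes of asymptotic discrepancy less than $1$.*

PROOF. Let $\Omega=\{0,1\}^{\mathbb N}$ with the coin-tossing measure. For $t\in\Omega$, let $C_t$ be the set of $x$ that agree with $t$ on some residue class modulo some prime. Each $C_t$ is null, and the relation $x\in C_t$ is Borel.

Almost surely, no two terms of the sample agree on an infinite arithmetic progression. Residue classes modulo different primes meet in such a progression. Hence the terms that lie in a given $C_t$ all use the same prime, and use different residues. There are only finitely many of them, so the simultaneous law holds.

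If the class is split into countably many subclasses, one of them is $\{C_t;\ t\in T\}$ with $P^*(T)>0$. For a prime $p$, let $\pi(s_1,\dots,s_p)$ be the point that agrees with $s_i$ on the class of $i$ modulo $p$. Up to relabelling, $\pi$ is a coordinate projection, so $P^{p*}(\pi^{-1}(T))=P^*(T)$. When $t=\pi(s_1,\dots,s_p)\in T$, the null set $C_t$ contains $s_1,\dots,s_p$. So for every prime $p$ the discrepancy of the subclass at time $p$ equals $1$ with outer probability at least $P^*(T)$. Its asymptotic discrepancy is therefore $1$. □

## 4. Weak convergence of averages in a Banach space

PROOF OF THEOREM 7. *Necessity.* Suppose that $S_n(s)/n$ converges weakly a.s. A single function whose averages converge a.s. to a finite limit is integrable, by the last assertion of [10, Theorem 22]. So $Z_\phi\subset\mathscr L^1$. It satisfies (II) of Theorem 14, and hence is $\infty$-stable.

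Weakly convergent sequences are bounded, so $\sup_n\|\phi(s_n)\|/n<\infty$ a.s. Repeat the proof of Lemma 13 for the function $\|\phi\|$, now allowing all points of $\Omega$ in place of the terms of $s$. It gives $y$ with $\mu(y)>0$ and an integer $L$ such that $\|\phi(x)\|\le Lv(y,x)$ whenever $v(y,x)>0$. Thus $\int^*\|\phi\|\,dP<\infty$.

*Sufficiency.* If some $f\in Z_\phi$ were not measurable, there would be $\alpha<\beta$ and a nonnull set $A$ in which both $\{f<\alpha\}$ and $\{f>\beta\}$ have full outer measure. A product of sets of outer measure one has outer measure one, so $(A,\alpha,\beta)$ would be a witness. Hence $Z_\phi$ is an order bounded subset of $\mathscr L^1$, and by Theorem 2 it obeys the simultaneous law.

Fix a sample $s$ for which the law holds, and let $Y$ be the closed span of the vectors $\phi(s_i)$. The number
$$a(x^*)=E(x^*\circ\phi)=\lim_nx^*(S_n(s)/n)$$
depends only on the restriction of $x^*$ to $Y$. So it defines an element $a$ of $Y^{**}$. We show that $a\in Y$, by an argument familiar from the theory of the Pettis integral [9].

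Since $Y$ is separable, it suffices to show that $a$ is weak\* sequentially continuous at $0$ on the unit ball of $Y^*$. If it is not, the Hahn–Banach theorem gives $c>0$ and $x_n^*\in X^*$ with $\|x_n^*\|\le1$ and $a(x_n^*)\ge c$, such that $x_n^*\to0$ pointwise on $Y$. The functions $x_n^*\circ\phi$ are dominated in $L^1$. By Mazur's theorem there are convex combinations $y_n^*$ of $\{x_k^*;\ k\ge n\}$ such that $y_n^*\circ\phi$ converges a.e. to some $g$, and then $E(g)\ge c$.

A weak\* cluster point $y^*$ of $(y_n^*)$ vanishes on $Y$ and satisfies $y^*\circ\phi=g$ a.e. This gives $0=a(y^*)=E(g)\ge c$, which is absurd. So $a\in Y$, and $S_n(s)/n\to a$ weakly.

*Norm convergence under* (M). By [10, Theorem 8] it is enough to show that $Z_\phi$ is stable. If it is not, (M) gives $A$ and $\alpha<\beta$ such that, for $P_A^\infty$-almost every $y$ and every $n$, some $f_n\in Z_\phi$ is alternately $<\alpha$ and $>\beta$ on $y|2n$. By weak\* compactness, $(f_n)$ has a pointwise cluster point in $Z_\phi$. It is alternately $\le\alpha$ and $\ge\beta$ on all of $y$. So $(A,\alpha',\beta')$ is a witness whenever $\alpha<\alpha'<\beta'<\beta$, a contradiction.

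*An example without* (M). By [10, Example 23], there is a disjoint family $\mathscr A$ of finite subsets of $[0,1]$ such that, for every $n$, the $n$-tuples contained in a member of $\mathscr A$ have outer Lebesgue measure one. Let $(e_F)$ be the unit vectors of $\ell^2(\mathscr A)$. Put $\phi(x)=e_F$ if $x\in F\in\mathscr A$, and $\phi(x)=0$ otherwise.

For a sample with distinct terms, $S_n(s)/n$ is bounded and tends to zero in each coordinate, so it tends to zero weakly. On the other hand, $\|S_n(s)/n\|\ge\sup_{F\in\mathscr A}Q_n(s)(1_F)$. The class $\mathscr A$ consists of null sets and has asymptotic discrepancy $1$, so it is not a Glivenko–Cantelli class. Hence $S_n/n$ does not converge a.s. in norm. □
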